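# Curvature and Entropy in the Dynamic Stochastic Traveling Salesman Problem without a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Stochastic Traveling Salesman Problem (DSTSP), a vehicle with dynamic constraints must visit $n$ random targets as quickly as possible. The existing theory assumes a speed limit, and its growth rates do not depend on the shape of the workspace. We show that without the limit they do. Our vehicle starts at rest and has acceleration at most $1$ on a closed connected Riemannian manifold of dimension $d\ge3$, and the targets are iid with a bounded density. The optimal time has order $n^{1-1/(2d-2)}$ in constant positive curvature, $n^{1-1/d}$ in zero curvature, and $\sqrt{n\log n}$ in negative curvature. The first and last rates are extremal among all such manifolds, up to a factor $\log^2 n$ in the upper bound when $d=3$. For sufficiently pinched negative curvature we find the exact asymptotics $\sqrt{2(d-2)\,n\log n/h}$, where $h$ is the topological entropy of the geodesic flow. The target density does not appear in this formula. Finally, a torque-limited rigid body with three distinct moments of inertia can visit any $n$ attitudes in time $O(\sqrt{n\log n})$, whereas a ball needs order $n^{3/4}$ for random attitudes.

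## I. Introduction and Motivation

### A. Introduction, motivation, and previous work

The shortest path through $n$ iid points with density $f$ in a bounded $d$-dimensional region has length asymptotic to $\beta_d\, n^{1-1/d}\int f^{1-1/d}$ [1]. Dynamic constraints change the exponent. Savla, Bullo and Frazzoli [2] showed, for $d=2,3$, that a double integrator with bounded acceleration and bounded speed needs time of order $n^{1-1/(2d-1)}$. Adler and Karaman [3] found the order of growth for a wide class of vehicles.

Adler, Gal and Karaman [4] then determined the role of $f$ on workspaces that are manifolds. Up to constants, the quantity
$$n^{1-1/\gamma}\int f^{1-1/\gamma}g^{-1/\gamma} \tag{1}$$
is a lower bound for the tour time, and for symmetric dynamics it is also an upper bound. The *agility* $g$ and the exponent $\gamma$ are defined so that $g(x)\varepsilon^\gamma$ is approximately the largest volume reachable from $x$ in time $\varepsilon$. These answers are local: the exponent is the same on a sphere as on a torus.

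One of the assumptions in [4] is a speed limit. The agility of a double integrator is proportional to its speed, so without the limit $g\equiv\infty$ and (1) gives no information. In a Euclidean region, a fast vehicle simply overshoots the targets. On a closed manifold it cannot leave, and it may usefully accelerate for the whole tour. Such workspaces are common in mechanics. Frictionless rotors move on a torus, and a rigid body turns in $SO(3)$.

We therefore ask: *how long does the tour take without a speed limit, and does the shape of the workspace then matter?* To our knowledge this question has not been considered.

It is well known that chaos lets a small control reach a given target in logarithmic time [5]. The closest geometric result we know is that of Basmajian, Parlier and Souto [6]. On a hyperbolic surface, they construct a closed geodesic passing within $\varepsilon$ of any given list of segments, at an extra length of $2\log(1/\varepsilon)+O(1)$ per segment. Our Lemma 3 is a standard statement of this type. Such constructions accept the targets in any given order, while our exact constant comes from optimizing the order.

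### B. Contribution

For closed workspaces of dimension $d\ge3$, we determine the growth rate in constant curvature and in arbitrary negative curvature. We also give bounds valid on every such workspace. In dimension three, the speed-limited exponent $4/5$ splits into $3/4$, $2/3$ and $1/2$, the last with a logarithmic factor. Under an explicit pinching condition we prove a limit law with an explicit constant. For example, on every closed hyperbolic $3$-manifold the optimal time is $(1+o(1))\sqrt{n\log n}$.

We borrow several ideas. The union bound over coded trajectories follows [7], [3] and [4]. Beads and the stop-go-stop strategy come from [2]. The hitting estimate in Section VI uses a known principle, that a nonreversible Markov chain has at least the capacity of its symmetrization (see [8]). Proposition 5 is related to a theorem of Ledrappier and Lindenstrauss [9] for surfaces.

### C. Paper organization

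Section II defines the problem and Section III states the results. Section IV collects our tools. We prove the lower bounds in Section V, the polynomial upper bounds in Section VI, and the sharp upper bound in Section VII. Section VIII treats adversarial targets. Two supporting proofs are in the appendices.

## II. Preliminaries and Problem Definition

### A. The dynamic system

The *workspace* $\mathcal X$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge3$. A trajectory $x:[0,T]\to\mathcal X$ is *valid* if it has Lipschitz velocity and
$$\dot x(0)=0,\qquad |D_t\dot x|\le1\quad\text{almost everywhere},$$
where $D_t$ is the covariant derivative. The vehicle starts at rest so that speed has to be paid for. Its speed at time $t$ is at most $t$.

A *curve* is a unit-speed path with Lipschitz tangent. Its *curvature* is the norm of the covariant derivative of that tangent. Curves with matching end tangents can be concatenated.

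We write $S\mathcal X$ for the unit tangent bundle with the Sasaki metric, $\mu$ for its Liouville probability measure, and $\phi_t$ for the geodesic flow. The base point of $z\in S\mathcal X$ is $[z]$, and $\gamma_z(t)=[\phi_tz]$. The projection of a measure $\lambda$ to $\mathcal X$ is $[\lambda]$. We fix $\ell_0=\min(1,\operatorname{inj}(\mathcal X)/10)$.

### B. The Dynamic Stochastic TSP

Let $\mathrm{TSP}(x_1,\dots,x_n)$ be the infimum of the durations of valid trajectories visiting all the $x_i$. Let $X_1,\dots,X_n$ be iid with a density $f\le f_{\max}<\infty$, and put
$$\mathrm{TSP}_n=\mathrm{TSP}(X_1,\dots,X_n).$$

As in [4], an event holds *with very high probability* (wvhp) if it fails with probability at most $c_1\exp(-c_2n^{c_3})$, for some $c_1,c_2,c_3>0$. Throughout, $n$ is large. Unless we say otherwise, the positive constants $c,C$ depend only on $\mathcal X$ and $f_{\max}$, and they may change from line to line.

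## III. Main Results

All results are under the assumptions of Section II.

### A. Main concentration bounds

**Theorem 1.** *Suppose $\mathcal X$ has constant sectional curvature. Then, for any $\delta>0$, wvhp*
$$\mathrm{TSP}_n=\begin{cases}\Theta\big(n^{1-\frac1{2d-2}}\big)&\text{if the curvature is positive,}\\[2pt] \Theta\big(n^{1-\frac1d}\big)&\text{if it is zero,}\\[2pt] (1\pm\delta)\sqrt{2\tfrac{d-2}{d-1}\,n\log n}&\text{if it is }-1.\end{cases}$$

The next theorem says that the two outer cases are extremal, apart from a logarithmic factor in dimension three. Put $\Lambda=\log n$ if $d=3$, and $\Lambda=1$ if $d\ge4$.

**Theorem 2.** *On every workspace, wvhp*
$$c\sqrt{n\log n}\le\mathrm{TSP}_n\le C\Lambda^2\,n^{1-\frac1{2d-2}}.$$

Thus every closed workspace improves on the speed-limited rate $n^{1-1/(2d-1)}$ by a power of $n$.

**Theorem 3.** *Suppose the sectional curvatures lie in $[-b^2,-a^2]$, with $0<a\le b$. Let $h$ be the topological entropy of $\phi_t$. For any $\delta>0$, wvhp*
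$$\mathrm{TSP}_n\ge(1-\delta)\sqrt{\frac{2(d-2)}h\,n\log n}.$$
*If moreover*
$$\frac ba<\frac{2d-2}{2d-3}, \tag{2}$$
*then wvhp*
$$\mathrm{TSP}_n\le(1+\delta)\sqrt{\frac{2(d-2)}h\,n\log n}.$$

Curvature $-1$ gives $h=d-1$, and hence the last case of Theorem 1.

**Remark.** In contrast with (1), the limit does not depend on $f$. Confining all the targets to a small fixed ball saves nothing to first order.

### B. DTSP with adversarial targets

A left-invariant metric on $SO(3)$ is the kinetic energy metric $\sum I_i\Omega_i^2$ of a rigid body with angular velocity $\Omega$. Our acceleration bound is then a bound on the torque.

**Theorem 4.** *Suppose that $\mathcal X$ has negative sectional curvature, or that $\mathcal X=SO(3)$ with a left-invariant metric for which $I_1<I_2<I_3$. Then*
$$\sup_{x_1,\dots,x_n}\mathrm{TSP}(x_1,\dots,x_n)\le C\sqrt{n\log n}.$$

By Theorem 2, both adversarial and random targets take time $\Theta(\sqrt{n\log n})$ in these cases. If $I_1=I_2=I_3$, the curvature is constant and positive, and random targets take time $\Theta(n^{3/4})$. An arbitrarily small change of inertia therefore lowers the exponent from $3/4$ to $1/2$.

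## IV. Tools

### A. Timing and steering

**Lemma 1.** *A curve of length $L$ and curvature at most $\kappa$ can be followed from rest in time $\sqrt{2L}+2L\sqrt\kappa$. It can be followed from rest to rest in time $2\sqrt L+2L\sqrt\kappa$.*

*Proof.* Use the constant tangential acceleration $A=(1+4L^2\kappa^2)^{-1/2}$. The squared speed is at most $2AL$, so the squared acceleration is at most $A^2+(2AL\kappa)^2=1$. The duration is $\sqrt{2L/A}\le\sqrt{2L}\,(1+\sqrt{2L\kappa})$. For the second claim, apply this to each half of the curve, reversing time on the second half. ∎

**Lemma 2.** *Let $r$ be small, let $\gamma$ be a unit-speed geodesic, and let $s_0<\dots<s_k$ have gaps at least $\ell_0$. Suppose $z_i\in S\mathcal X$ is within $r$ of $\dot\gamma(s_i)$. Then there is a curve from $z_0$ to $z_k$, having every $z_i$ as a tangent, with curvature at most $Cr$ and length at most $(1+Cr)(s_k-s_0)$.*

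*If $\mathcal X$ is flat, the gaps are at least $\ell\ge1$, and only the base points are prescribed, then the curvature can be taken at most $Cr/\ell^2$.*

*Proof.* Use the path $\exp_{\gamma(s)}Y(s)$, where $Y$ is a vector field along $\gamma$. The conditions prescribe values $Y(s_i)$ and $Y'(s_i)$ of size $O(r)$. Bump functions give such a $Y$ with $C^2$ norm $O(r)$, and we reparametrize by arc length. In the flat case, take bumps of width $\ell$. ∎

### B. Facts about negative curvature

Suppose the curvature lies in $[-b^2,-a^2]$. A *leaf* means a strong unstable manifold of $\phi_t$, and $B^u(z,r)$ is a ball in a leaf. In the universal cover, leaves project diffeomorphically onto horospheres. On small leaf balls the projection is uniformly bi-Lipschitz. Define the Bowen balls
$$B_t(z,\varepsilon)=\{z':\operatorname{dist}(\phi_sz,\phi_sz')\le\varepsilon\text{ for all }|s|\le t\}.$$
We use the following classical facts.

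- **(F1)** The flow is a transitive Anosov flow, and $\|D\phi_t\|\le Ce^{b|t|}$. There is $t_0$ such that, for any $p,p'\in S\mathcal X$, some orbit segment of length at most $t_0$ runs from the local leaf of $p$ to the local strong stable manifold of $p'$ [10].
- **(F2)** Balls of radius $R$ in the universal cover have volume $e^{(h+o(1))R}$. In particular $h\ge(d-1)a$ [11].
- **(F3)** The measure of maximal entropy $\nu$ is mixing. Its local conditional measures on leaves are proportional to measures $\nu^u$ satisfying $\nu^u(\phi_tA)=e^{ht}\nu^u(A)$ [12].
- **(F4)** There is a constant $D$ such that $\log\nu^u(B^u(z,r))/\log r\to D$ as $r\to0$, for $\nu$-almost every $z$ [13].
- **(F5)** For each small $\varepsilon$, uniformly in $z$ and $t\ge0$, we have $\nu(B_t(z,\varepsilon))\asymp_\varepsilon e^{-2ht}$ and $\mu(B_t(z,\varepsilon))\le C_\varepsilon e^{-2(d-1)at}$ [10], [14].

**Lemma 3.** *In negative curvature, for small $\kappa$, any $z,z'\in S\mathcal X$ are joined by a curve of curvature at most $C\kappa$ and length at most $C\log(1/\kappa)$.*

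*Proof.* Let $R=C\log(1/\kappa)$, and apply (F1) to $p=\phi_Rz$ and $p'=\phi_{-R}z'$. Extend the resulting segment by $R$ at both ends. By exponential contraction, its end tangents are within $\kappa$ of $z$ and $z'$. Now apply Lemma 2. ∎

### C. Two supporting results

The next two statements are proved in the appendices. Let $F=f\,d\mathrm{vol}$. For $q\ge0$ on $\mathcal X^k$ and $I\subseteq\{1,\dots,k\}$, let $q_I$ be the function obtained by integrating out the coordinates outside $I$ against $F$.

**Lemma 4.** *Fix $k\ge2$ and $\eta,\varepsilon>0$. Suppose $q=q_n\ge0$ satisfies $q_I\le n^{(1-\eta)(|I|-1)}$ almost everywhere, for every nonempty $I$. Then wvhp there are disjoint $k$-tuples of targets, each with $q>0$, which together contain at least $(\int q\,dF^k-\varepsilon)n$ targets.*

**Proposition 5.** *Under (2), the measure $[\nu]$ has a density $\psi$ with respect to volume, and $\psi>0$ almost everywhere.*

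## V. The DSTSP Lower Bounds

### A. Coding trajectories

An *$(N,v)$-cover* of a family of paths is a list of at most $N$ subsets of $\mathcal X$, each of volume at most $v$, such that every path lies in one of them. If the valid trajectories of duration $T$ have an $(N,v)$-cover, then
$$\mathbb P[\mathrm{TSP}_n<T]\le N(f_{\max}v)^n. \tag{3}$$

We take $T$ to be an integer and cut trajectories into *epochs* of unit duration. Within an epoch the speed varies by at most $1$. Covers of the epochs combine by multiplying the numbers $N$ and adding the volumes $v$.

**Lemma 6.** *There is $c_0>0$ with the following property. Let $V\ge1$.*

1. *If $\tau\le c_0/V$, the epochs of speed at most $V$ have an $(e^{C/\tau},\,CV\tau^{2d-2})$-cover.*
2. *If $\mathcal X$ is flat, they have a $(V^de^{C/\tau},\,CV\tau^{2d-2})$-cover for every $\tau\le1$.*

*Proof.* We may assume $1/\tau$ is an integer. Let $p_k$ be the point nearest to $x(k\tau)$ in a fixed maximal $\tau^2$-separated set.

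In the rescaled time $t/\tau$, the speed is at most $c_0$ and the acceleration is at most $\tau^2$. By Gronwall's inequality, for $|s|\le\tau$ the point $x(k\tau+s)$ is within $C\tau^2$ of $\exp(s\dot x(k\tau))$. Hence $p_{k+1}$ is within $C\tau^2$ of the geodesic reflection of $p_{k-1}$ in $p_k$.

Given $p_{k-1}$ and $p_k$, there are thus at most $C$ choices for $p_{k+1}$. There are at most $C\tau^{-4d}$ choices for $(p_0,p_1)$, and so at most $e^{C/\tau}$ sequences. The epoch lies within $C\tau^2$ of the broken geodesic through the $p_k$, which has length at most $CV$. This neighborhood has the stated volume.

In the flat case, lift to $\mathbb R^d$, starting in a fixed fundamental domain. The same estimates then hold at every speed, and there are at most $CV^d\tau^{-3d}$ choices for $(p_0,p_1)$. ∎

### B. General and flat workspaces

On any workspace, take $V=T$ and $\tau=c_0/T$. The valid trajectories then have an $(e^{CT^2},CT^{4-2d})$-cover. For $T=\lfloor c_1\sqrt{n\log n}\rfloor$, the right side of (3) is at most
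$$\exp\big((Cc_1^2-(d-2))\,n\log n+Cn\big).$$
Choosing $c_1$ small proves the lower bound in Theorem 2.

On a flat workspace, take $\tau=c_1n^{-1/d}$ and $V=T=\lfloor n\tau\rfloor$. We obtain $N\le e^{Cn}$ and $v\le CT^2\tau^{2d-2}\le Cc_1^{2d}$, with $C$ independent of $c_1$. For small $c_1$, (3) gives $\mathrm{TSP}_n\ge cn^{1-1/d}$ wvhp.

### C. Constant positive curvature

Scale the curvature to $1$, which changes times by a constant factor, and lift trajectories to $S^d\subset\mathbb R^{d+1}$. Take $\tau=c_1n^{-1/(2d-2)}$ and $T=\lfloor n\tau\rfloor$. We claim that the epochs have an $(e^{C/\tau},C\tau^{2d-3})$-cover. For epochs of speed at most $c_0/\tau$, this is Lemma 6.

In any other epoch the speed stays between $c_0/(2\tau)$ and $T$. The angular momentum $\omega=x\wedge\dot x$ satisfies
$$|\omega|=|\dot x|,\qquad|\dot\omega|\le1,\qquad x\wedge\omega=0.$$
Classify these epochs by rounding each $\omega(k\tau)$ to a grid of mesh $\tau$. There are at most $(T/\tau)^Ce^{C/\tau}\le e^{C'/\tau}$ classes.

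Fix a representative of each class, and let $\omega_k$ be its angular momentum at time $k\tau$. For any member of the class and any $t\in[k\tau,(k+1)\tau]$, the distance from $x(t)$ to the plane of $\omega_k$ is
$$\frac{|x(t)\wedge\omega_k|}{|\omega_k|}\le\frac{|\omega_k-\omega(t)|}{|\omega_k|}\le C\tau^2.$$
So the class lies within $C\tau^2$ of $O(1/\tau)$ great circles, which proves the claim.

Combining epochs gives $N\le e^{Cn}$ and $v\le Cn\tau^{2d-2}=Cc_1^{2d-2}$. For small $c_1$, (3) gives $\mathrm{TSP}_n\ge cn^{1-1/(2d-2)}$ wvhp.

### D. Negative curvature

We first check that, in the universal cover, a curve of small curvature $\kappa$ stays within $C\kappa$ of the geodesic segment joining its endpoints. Let $u(s)$ be its distance from that segment. Where $u>0$, the function $u$ is locally $C^{1,1}$, and Hessian comparison gives
$$u''\ge a\tanh(au)\,(1-u'^2)-\kappa\quad\text{almost everywhere}.$$
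At a positive maximum this forces $a\tanh(au)\le\kappa$, as required.

Fix a small $\eta>0$. The $j$th epoch has length at most $j$, and there are two cases.

- If its speed never exceeds $\eta T$, Lemma 6 gives an $(e^{C\eta T},\,C_\eta T^{3-2d})$-cover.
- Otherwise its speed is always at least $\eta T/2$, so its curvature is at most $4(\eta T)^{-2}$. Lift it to start in a fixed fundamental domain, and round both endpoints to a $T^{-2}$-net. By the preceding paragraph and convexity of distance, it lies within $C_\eta T^{-2}$ of the segment joining the rounded points. By (F2), this gives a $(C_\eta T^Ce^{(h+\eta)j},\,C_\eta T^{3-2d})$-cover.

Combining the epochs $j=1,\dots,T$ in (3), we obtain
$$\log\mathbb P[\mathrm{TSP}_n<T]\le(h+C\eta)\frac{T^2}2-2(d-2)\,n\log T+O_\eta(n+T\log T).$$
Take $T=\lceil(1-\delta)\sqrt{2(d-2)n\log n/h}\,\rceil$, with $\eta$ small in terms of $\delta$. The right side is then at most $-c_\delta\, n\log n$. This proves the lower bound in Theorem 3. ∎

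## VI. DSTSP Upper Bounds by Random Sorties

### A. Reduction to one sortie

A *sortie* is a valid trajectory that ends at rest. The *crowding* of a finite set $S\subset\mathcal X$ is
$$|S|+\max_{x\in S}\sum_{y\in S\setminus\{x\}}\operatorname{dist}(x,y)^{1-d}.$$
Put $\alpha=1/(2d-1)$ and $m_0=n^{1-\alpha}$.

**Lemma 7.** *Wvhp, one can set aside at most $Cm_0$ targets so that every set of $m\ge m_0$ of the others has crowding at most $Cn(m/n)^{1/d}$.*

*Proof.* Set $X_i$ aside if it is within $\rho_0=n^{-(1+\alpha)/d}$ of an earlier target. Given the earlier targets, this has probability at most $Cn^{-\alpha}$. So wvhp at most $Cm_0$ targets are set aside.

Fix $i$ and $m\ge m_0$, and put $\rho=(m/n)^{1/d}$. Consider the sum of $\operatorname{dist}(X_i,X_j)^{1-d}$ over those $j$ for which the distance lies in $[\rho_0,\rho]$. Given $X_i$, its terms are independent and at most $\rho_0^{1-d}$, and its mean is at most $Cn\rho$. Also
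$$n\rho\,\rho_0^{d-1}\ge n^{1/d-\alpha},$$
which is a positive power of $n$. By Chernoff's bound, wvhp the sum is at most $2Cn\rho$ for all $i$ and $m$.

In a set of $m$ targets, the distances above $\rho$ contribute at most $m\rho^{1-d}=n\rho$. Finally, $m\le n\rho$. ∎

**Proposition 8.** *Let $A\ge1$ and $1-1/d\le\theta\le1$. Suppose that for every $E\in[\sqrt n,n^2]$ and every $S$ of crowding at most $E$ there are $p>0$ and a random sortie which visits each point of $S$ with probability at least $p$, and which satisfies*
$$\mathbb E[\text{duration}+1]\le pAE^\theta. \tag{4}$$
*Then $\mathrm{TSP}_n\le CAn^\theta$ wvhp.*

*Proof.* By averaging, some outcome of the sortie visits $j\ge1$ points and has duration $+\,1$ at most $AE^\theta j/|S|$. Moving from one sortie to the next takes time at most $C$.

Apply this repeatedly to the targets retained in Lemma 7. While $m\ge m_0$ of them remain, the time per visited target is at most $CAn^\theta(m/n)^{\theta/d}/m$. This expression decreases in $m$, so the total time is at most its sum over $1\le m\le n$, which is at most $CAn^\theta$.

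At most $Cm_0$ targets are left. They lie on a broken geodesic of length $Cm_0^{1-1/d}$, by [15] applied in finitely many charts. Stop at each of them. By Lemma 1 and the Cauchy–Schwarz inequality, this takes time at most $Cm_0^{1-1/(2d)}=Cn^{1-1/d}$. ∎

In the rest of this section, $S$ has crowding at most $E\in[\sqrt n,n^2]$.

### B. An arbitrary workspace

A long geodesic may keep retracing itself, as on the sphere. We prevent this with small random jumps.

Let $r$ be small. The *bead* of $z\in S\mathcal X$ is the $r$-neighborhood of $\gamma_z([\ell_0,2\ell_0])$. Let $B_x$ be the set of $z$ whose bead contains $x$. A geodesic with both $x$ and $y$ in its bead passes within $r$ of $x$, at an angle $O(r/\operatorname{dist}(x,y))$ to the segment $xy$. Hence
$$\mu(B_x\cap B_y)\le Cr^{2d-2}\operatorname{dist}(x,y)^{1-d}. \tag{5}$$

Let $V_r\asymp r^{2d-1}$ be the largest $\mu$-measure of an $r$-ball. Let $Q$ be the Markov kernel which moves from $z$ to $z'$ with $\mu$-density $\mathbf 1\{\operatorname{dist}(z,z')\le r\}/(2V_r)$, and otherwise stays at $z$. It is self-adjoint on $L^2(\mu)$, and $0\le Q\le I$.

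Take $z_0\sim\mu$ and $z_{k+1}\sim Q(\phi_{3\ell_0}z_k,\cdot)$. This chain preserves $\mu$ and has transition operator $Pu=(Qu)\circ\phi_{3\ell_0}$. Stop it at an independent time $N$ with $\mathbb P[N\ge k]=(1-r)^k$, so that $\mathbb E[N+1]=1/r$.

**Lemma 9.** *For every $x$, the probability $p_x$ that some $z_k$ with $k\le N$ lies in $B_x$ is at least $cr^{d-2}$ if $d\ge4$, and at least $cr/\log(1/r)$ if $d=3$.*

*Proof.* Let $u(z)$ be this probability given $z_0=z$. Then $u=1$ on $B_x$, and $u=(1-r)Pu$ elsewhere. Since $P$ preserves $\mu$,
$$rp_x=\int\big(u-(1-r)Pu\big)\,d\mu=\langle u,u-(1-r)Pu\rangle.$$
Now $0\le\langle u,Pu\rangle\le\frac12(\|u\|^2+\|Qu\|^2)$, and $\|Qu\|^2\le\langle u,Qu\rangle$. It follows that
$$rp_x\ge\tfrac12\langle u,u-Qu\rangle\ge cr^{1-2d}\iint_{\operatorname{dist}(z,z')\le r}(u(z)-u(z'))^2\,d\mu\,d\mu. \tag{6}$$

The vectors $z$ with $\gamma_z(t)=x$ for some $t\in(\ell_0,2\ell_0)$ form a submanifold of codimension $d-1$, and $B_x$ contains its $cr$-neighborhood. Choose a chart $(\xi,\zeta)\in\mathbb R^{d-1}\times\mathbb R^d$, with $|\xi|,|\zeta|<2$, in which $\{\xi=0\}$ lies in this submanifold. By compactness, the charts can be taken uniformly bi-Lipschitz in $x$.

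Mollify $u$ at a small multiple of the scale $r$, and average over $|\zeta|\le1$. This gives a function $0\le w(\xi)\le1$ on the unit ball of $\mathbb R^{d-1}$, with $w=1$ on $|\xi|\le c'r$. We have $\int w^2\le\int w\le Cp_x$. The gradient of the mollifier has mean zero, so (6) gives $\int|\nabla w|^2\le Cr^{-2}\cdot rp_x$. Thus $\|w\|_{H^1}^2\le Cp_x/r$.

If $d\ge4$, the Sobolev inequality gives $\|w\|_{H^1}^2\ge cr^{d-3}$. If $d=3$, the capacity of a planar disc gives $\|w\|_{H^1}^2\ge c/\log(1/r)$. ∎

Choose $r^{d-1}=c_1/(\Lambda E)$. Then $p_x\ge cr^{d-2}/\Lambda$. By (5), the probability that $x\in S$ ever shares a bead with another point of $S$ is at most
$$Cr^{2d-3}E=Cc_1r^{d-2}/\Lambda.$$
For small $c_1$, each $x\in S$ is therefore alone in some bead with probability at least $p=cr^{d-2}/\Lambda$.

Apply Lemma 2 to each step from $z_k$ to $z_{k+1}$. This gives a curve of curvature at most $Cr$ and length at most $C(N+1)$ through all points that are alone in a bead. By Lemma 1, the expected duration of the sortie is at most $Cr^{-1/2}$. Since
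$$r^{-1/2}/p\le C\Lambda(\Lambda E)^{1-\frac1{2d-2}},$$
condition (4) holds with $A=C\Lambda^2$ and $\theta=1-1/(2d-2)$. This completes the proof of Theorem 2. ∎

### C. Spheres and tori

A closed manifold of constant positive or zero curvature is finitely covered by a sphere or a flat torus. Lift each target to a uniformly random preimage. The lifts are iid with bounded density, and a tour through them projects to a tour through the targets. It thus suffices to treat spheres and tori.

**The unit sphere.** We only need to remove the factor $\Lambda^2$. For $0\le k\le1/r$, let $z_k$ be the unit vector at a fixed point making angle $kr$ with a fixed direction, within a fixed tangent plane. Then $\phi_{2\pi}z_k=z_k$ is within $r$ of $z_{k+1}$.

As beads, use the $r/10$-neighborhoods of the arcs $\gamma_{z_k}([\pi/3,2\pi/3])$. They are disjoint and have total volume at least $cr^{d-2}$. Apply a uniformly random rotation. Each point is then in a bead with probability at least $cr^{d-2}$, and (5) still holds. The argument above now works with $\Lambda=1$.

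**The torus.** Put
$$r=E^{-2/d},\qquad L=r^{1-d},\qquad K=\lceil C_1E\rceil,\qquad\ell=L/(3K).$$
Since $d\ge3$, we have $\ell\ge1$ for large $n$. In $\mathbb R^d$, take a segment of length $L$ with a uniform direction and a uniform starting point in a fundamental domain. Cut it into $K$ equal blocks. The beads are the cylinders of radius $r$ around the middle thirds of the blocks.

Let $N_x$ be the number of lifts of $x$ in the beads. For every fixed direction, $\mathbb EN_x$ equals the same constant $\lambda>0$, since the total volume of the beads is a constant multiple of $Lr^{d-1}=1$. Two points differing by a vector $w$ can both be in beads only for a fraction $C(r/|w|)^{d-1}$ of the directions. Summing over lattice vectors,
$$\mathbb E[N_x(N_x-1)]\le C\lambda r^{d-1}L\le C.$$
Thus $\mathbb P[N_x\ge1]\ge c$, with $c$ independent of $C_1$.

Now sum instead over the lifts of the other points $y\in S$ within distance $2\ell$. The probability that $x$ shares a bead with one of them is at most
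$$Cr^{d-1}\sum_{y\ne x}\big(\operatorname{dist}(x,y)^{1-d}+\ell\big)\le C\big(E^{2/d-1}+1/C_1\big).$$
For large $C_1$, each point of $S$ is therefore alone in some bead with probability at least $c/2$.

Lemma 2 gives a curve through all such points, of length at most $2L$ and curvature at most $Cr/\ell^2\le C/L$. The sortie takes time at most $C\sqrt L=CE^{1-1/d}$, so (4) holds with $\theta=1-1/d$. Together with Section V, this proves the first two cases of Theorem 1. ∎

## VII. DSTSP Upper Bound in Pinched Negative Curvature

We construct a random, nearly geodesic curve with $k$ marked points. Each mark is distributed almost like a target, and has conditional density well below $n$ given the earlier marks. Lemma 4 then arranges almost all the targets on such curves.

Assume (2). By (F2), $b(d-2)<h$. Fix a small $\varepsilon>0$ with $(1+\varepsilon)b(d-2)<h$, and put
$$k=\lceil1/\varepsilon\rceil,\qquad\eta=\frac\varepsilon5,\qquad\kappa=\frac1{n\log^2n},\qquad\ell=(1+\varepsilon)\frac{d-2}h\log n.$$
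Our choice of $\varepsilon$ gives
$$\kappa e^{b\ell}\to0. \tag{7}$$

### A. Jumps that preserve $\nu$

Partition $S\mathcal X$ into the Voronoi cells of a maximal $\kappa$-separated set. The *atom* $\xi(z)$ is the intersection of the cell of $z$ with the local leaf of $z$. Atoms have leaf diameter at most $C\kappa$, and each ball $B^u(z,\kappa)$ meets at most $C$ atoms. By (F3), replacing $z$ by a sample from $\nu^u$ normalized on $\xi(z)$ preserves $\nu$.

Choose $C_2$ so that two vectors in a small leaf ball, with base points within $2\kappa$, are within leaf distance $C_2\kappa$. Call $z$ *regular* if
$$\nu^u(B^u(z,\kappa))\ge\kappa^{D+\eta}\qquad\text{and}\qquad\nu^u(B^u(z,C_2\kappa))\le\kappa^{D-\eta}.$$
By (F4), the set $G$ of regular vectors has $\nu(G)\to1$.

Call an atom *light* if its $\nu^u$-measure is below $\kappa^{D+2\eta}$, and let $H$ be the union of the light atoms. Fubini's theorem along leaves gives
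$$\kappa^{D+\eta}\,\nu(H\cap G)\le\int_H\nu^u(B^u(z,\kappa))\,d\nu=\int\nu^u(H\cap B^u(z,\kappa))\,d\nu\le C\kappa^{D+2\eta}.$$
Hence $\nu(H)\to0$.

### B. A random tuple with the right marginals

By Proposition 5, we can fix $K$ so that the set $A=\{1/K\le f\le K\psi\}$ has $F(A)\ge1-\varepsilon/k$. Put $w=\mathbf 1_Af/\psi$, so that $w\le K$. By the ergodic theorem, we can then fix $W$ such that
$$\bar w(y)=\frac1W\int_0^Ww(\gamma_y(t))\,dt\qquad\text{satisfies}\qquad\int|\bar w-1|\,d\nu\le\frac{2\varepsilon}k.$$
Let $f_\kappa$ be the density obtained from $\mathbf 1_Af$ by moving each point uniformly within its $\kappa$-ball. Then $f_\kappa\to\mathbf 1_Af$ in $L^1$.

Draw $z_1\sim\nu$, and perform the following stage for $i=1,\dots,k$.

1. Resample $z_i$ in its atom to obtain $z_i'$. Put $y_i=\phi_\ell z_i'$ and $z_{i+1}=\phi_{W+1}y_i$.
2. Choose $t_i\in[0,W]$ with the sub-probability density $w(\gamma_{y_i}(t))/\big(W\max(1,\bar w(y_i))\big)$.
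3. Choose $x_i$ uniformly in the $\kappa$-ball about $\gamma_{y_i}(t_i)$. Keep it with probability $\min(1,\mathbf 1_Af/f_\kappa)(x_i)$.

The stage *succeeds* if $t_i$ is chosen, $x_i$ is kept, $z_i\notin H$, and $\phi_{t_i}y_i\in G$. Step 1 is carried out whether or not earlier stages succeed.

Every $z_i$ and $y_i$ has law $\nu$. By invariance, the law of $\phi_{t_i}y_i$ is at most $w([z])\,\nu(dz)\le K\nu$. So $x_i$ has density at most $f_\kappa$ before rejection, and at most $\mathbf 1_Af$ afterwards. It follows that each stage fails with probability at most $2\varepsilon/k+o(1)$.

**Lemma 10.** *Given everything before stage $i$, the law of $x_i$ on the event that stage $i$ succeeds has density at most $n^{1-\eta}$ with respect to $F$.*

*Proof.* Constants in this proof may depend on $K$ and $W$. The conditioning determines the atom $\xi=\xi(z_i)$, which we may assume is not light. Fix $x\in A$. For $t\in[0,W]$, let
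$$U_t=\{z\in G\cap\phi_{\ell+t}\xi:\operatorname{dist}([z],x)\le\kappa\}.$$

By (F1) and (7), $\phi_{\ell+t}\xi$ has leaf diameter $o(1)$. If $U_t$ is nonempty, it therefore lies in a leaf ball of radius $C_2\kappa$ about a regular vector. By (F3),
$$\mathbb P[\phi_{\ell+t}z_i'\in U_t]\le\frac{e^{-h\ell}\kappa^{D-\eta}}{\kappa^{D+2\eta}}=e^{-h\ell}\kappa^{-3\eta}.$$

Next lift to the universal cover. The sets $[\phi_{\ell+t}\xi]$, for $t\in[0,W]$, lie in a region of bounded diameter, so only $O(1)$ lifts of $x$ are relevant. These sets lie on parallel horospheres advancing at unit speed. Hence the set of $t$ with $U_t\ne\emptyset$ has measure at most $C\kappa$.

The density of $t_i$ is bounded. Step 3 has density at most $C\kappa^{-d}$, and $f\ge1/K$ on $A$. The density at $x$ is thus at most
$$C\kappa^{1-d-3\eta}e^{-h\ell}=n^{1-\varepsilon(d-2)+3\eta+o(1)}\le n^{1-\eta}.\qquad∎$$

### C. Assembling the tour

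Let $q$ be the density, with respect to $F^k$, of $(x_1,\dots,x_k)$ on the event that all stages succeed. Then $\int q\,dF^k\ge1-2\varepsilon-o(1)$.

For a nonempty index set $I$, the first coordinate in $I$ has density at most $1$, and Lemma 10 applies to each later one. So $q_I\le n^{(1-\eta)(|I|-1)}$.

Apply Lemma 2 to $\gamma_{z_i'}$ at the parameters $0$, $\ell+t_i$ and $\ell+W+1$. Prescribe the vectors $z_i$, a nearby vector based at $x_i$, and $z_{i+1}$. After changing $q$ on a null set, we conclude that every tuple with $q>0$ lies on a curve of curvature at most $C\kappa$ and length at most $(1+\varepsilon)k\ell$.

By Lemma 4, wvhp all but $4\varepsilon n$ targets can be split into such tuples. There are at most $n/k\le\varepsilon n$ tuples. Join their curves and the remaining targets using Lemma 3, whose constant does not depend on $\varepsilon$. We obtain a single curve through all the targets, of curvature at most $C\kappa$ and length
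$$L\le(1+\varepsilon)n\ell+C\varepsilon n\log n\le(1+C\varepsilon)\frac{d-2}h\,n\log n.$$
Since $L\sqrt\kappa=O(\sqrt n)$, Lemma 1 gives $\mathrm{TSP}_n\le\sqrt{2L}+O(\sqrt n)$. Taking $\varepsilon$ small completes the proof of Theorem 3. ∎

## VIII. Adversarial Targets

We now prove Theorem 4. Put $\kappa=1/(n\log n)$. By Lemma 1, it suffices to find a curve through the targets with curvature $O(\kappa)$ and length $O(n\log n)$. In negative curvature, Lemma 3 provides one, visiting the targets in any order.

For the rigid body we use the instability of rotation about the middle axis. Write a unit tangent vector as $(R,p)$, where $R\in SO(3)$ and $p_i=I_i\Omega_i/\sqrt{I_2}$. The unit-speed condition is $\sum I_2p_i^2/I_i=1$. Euler's equation is $\dot p=p\times\Omega$, and the vector $j=Rp$ is conserved.

We restrict to $|p|=1$. The two constraints give
$$(1/I_1-1/I_2)\,p_1^2=(1/I_2-1/I_3)\,p_3^2.$$
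This describes two great circles $\mathcal C_\pm$ through the poles $\pm e_2$. On them,
$$\dot p_2=\sqrt{I_2}\,(1/I_1-1/I_3)\,p_1p_3=\pm\lambda(1-p_2^2)$$
for a constant $\lambda>0$. Away from the poles, therefore, $p_2=\pm\tanh\lambda(t-t_0)$. Orbits on $\mathcal C_-$ descend from $e_2$ to $-e_2$, and orbits on $\mathcal C_+$ ascend.

For a unit vector $j$, let $\Gamma_j^\pm=\{(R,\pm e_2):\pm Re_2=j\}$. Each of these is a single closed orbit of fixed length, a steady rotation about $j$.

A *flip* is the part of an ascending or descending orbit on which $p$ is at least $\kappa$ from both poles, extended by one unit at each end. It has length $O(\log(1/\kappa))$. Its ends are within $C\kappa$ of $\Gamma_j^+$ and $\Gamma_j^-$.

By Lemma 2, we can perform the following *cycle* with curvature $O(\kappa)$ and length $O(\log n)$. Go once around $\Gamma_j^+$, wait for the right phase, and take any chosen descending flip with momentum $j$. Then go once around $\Gamma_j^-$ and return by an ascending flip.

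A cycle can visit any attitude $R$ with $R^{-1}j\in\mathcal C_-$. Indeed, if $R^{-1}j$ is within $\kappa$ of a pole, then $R$ is within $C\kappa$ of one of the two steady rotations. Otherwise we choose the descending flip through $(R,R^{-1}j)$.

Now let $j(\alpha)=(\cos\alpha,\sin\alpha,0)$. Any two great circles meet, so each target $R_i$ has an angle $\alpha_i\in[0,\pi]$ with $R_i^{-1}j(\alpha_i)\in\mathcal C_-$. Visit the targets in increasing order of $\alpha_i$, using one cycle each.

It remains to move from one angle to the next. Left multiplication by a rotation through $\beta\le\kappa$ about the third axis moves each state by $O(\kappa)$, and it maps $\Gamma^+_{j(\alpha)}$ to $\Gamma^+_{j(\alpha+\beta)}$. By Lemma 2, each such step costs length $O(1)$. At most $\pi/\kappa+n$ steps are needed, so the total length is $O(n\log n)$. ∎

## IX. Conclusion

With a speed limit, the growth rate of the DSTSP is determined by small reachable sets. Without one, the vehicle can cross a closed workspace many times between consecutive targets, and the long-time behavior of geodesics enters. Geodesics refocus on the sphere, separate linearly on the torus, and separate exponentially in negative curvature. In dimension $d\ge3$ these three behaviors give three different rates. Under the pinching condition (2), the leading constant depends only on the dimension and the topological entropy.

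### A. Future work

We used (2) only in Proposition 5 and in (7), and we do not know whether the limit law holds without it. We also leave open whether the factor $\log^2n$ in Theorem 2 can be removed when $d=3$. Finally, the rigid body shows that an integrable geodesic flow can attain the optimal rate $\sqrt{n\log n}$. It would be interesting to know whether a generic metric does.

## Appendix A. Matching Random Targets

We use Kahn's form of the Frankl–Rödl–Pippenger theorem [16]. For every $k$ and $\varepsilon'>0$ there is $\beta>0$ with the following property. Suppose the edges of a $k$-uniform hypergraph carry nonnegative weights, totalling at most $1$ at each vertex and at most $\beta$ at each pair of vertices. Then there is a matching whose size is at least $1-\varepsilon'$ times the total weight.

*Proof of Lemma 4.* Form $k$ disjoint groups of $N=\lfloor n/k\rfloor$ targets. Give each transversal tuple $e$ the weight $N^{1-k}q(X_e)$. The expected total weight is $N\int q\,dF^k$.

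Fix $e$ and condition on $X_e=\mathbf x$. For $|I|\ge2$, the tuples agreeing with $e$ exactly on $I$ have expected total weight at most
$$N^{1-|I|}q_I(\mathbf x_I)=O(n^{-\eta}).$$
The tuples agreeing with $e$ only in coordinate $i$ have expected total weight at most $q_{\{i\}}(x_i)\le1$. Group pairs of these tuples by the set $I$ on which they agree. This bounds the variance of their total weight by
$$\sum_{I\ni i,\ |I|\ge2}N^{1-|I|}\int q_I(x_i,\cdot)^2\,dF^{|I|-1}=O(n^{-\eta}).$$

By the Markov and Chebyshev inequalities, with conditional probability $1-o(1)$, every vertex of $e$ has weight at most $1+\varepsilon'$ and every pair in $e$ has weight at most $\beta$. This is uniform over almost all $\mathbf x$.

Delete the tuples for which this fails, and divide the remaining weights by $1+\varepsilon'$. Kahn's theorem shows that the largest matching of tuples with $q>0$ has expected size at least $(1-2\varepsilon'-o(1))N\int q\,dF^k$.

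Changing one target changes that size by at most $1$. McDiarmid's inequality, with $\varepsilon'=\varepsilon/4$, now gives the claim with failure probability $e^{-\Omega(n)}$. ∎

## Appendix B. Projecting the Measure of Maximal Entropy

*Proof of Proposition 5.* Let $\chi$ be a smooth even probability density which is positive exactly on $(-\ell_0,\ell_0)$. For a measure $\lambda$ on $S\mathcal X$ and a function $u$ on $\mathcal X$, put
$$\mathcal A\lambda=\int\chi(t)\,(\phi_t)_*\lambda\,dt,\qquad\mathcal Ru(z)=\int\chi(t)\,u(\gamma_z(t))\,dt.$$

*Step 1: smoothing.* By invariance of $\mu$ and polar coordinates,
$$\mathcal R^*\mathcal Ru(x)=c\int_{T_x\mathcal X}(\chi*\chi)(|v|)\,|v|^{1-d}\,u(\exp_xv)\,dv.$$
The integrand is supported inside the injectivity radius. So this is a pseudodifferential operator of order $-1$, as for the geodesic X-ray transform [17]. Hence $\mathcal R:H^{-1/2}\to L^2$ is bounded.

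Also $\mathcal R:H^N\to H^N$ is bounded for every positive integer $N$. Interpolation shows that $\mathcal R:L^2\to H^{N/(2N+1)}$ is bounded. Therefore
$$\mathcal R:L^2(\mathcal X)\to H^\sigma(S\mathcal X)\quad\text{is bounded for every }\sigma<\tfrac12. \tag{8}$$

*Step 2: an $L^2$ density.* Fix a small $\varepsilon_0$. Suppose a probability measure $\lambda$ satisfies
$$\lambda(B_t(z,\varepsilon_0))\le C_0e^{-2(d-1)at}\qquad\text{for all }z\text{ and all }t\ge0. \tag{9}$$
By (F1), the set $\phi_{[-\ell_0,\ell_0]}B(z,r)$ is covered by $O(1)$ such Bowen balls with $e^{bt}=c/r$. An orbit segment of length $2\ell_0$ spends time $O(r)$ in $B(z,r)$. Thus
$$\mathcal A\lambda(B(z,r))\le Cr^s,\qquad s=1+2(d-1)a/b.$$

By the Fourier formula for Riesz energies [18], $\mathcal A\lambda$ is bounded in $H^{-\sigma}$ whenever $2\sigma>2d-1-s$. Condition (2) says exactly that $s>2d-2$, so we may take $\sigma<1/2$. For smooth $u$, (8) then gives
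$$\Big|\int u\,d[\mathcal A^2\lambda]\Big|=\Big|\int\mathcal Ru\,d\mathcal A\lambda\Big|\le C\|u\|_{L^2}.$$
So $[\mathcal A^2\lambda]$ has a density whose $L^2$ norm is bounded in terms of $C_0$.

The measure $\nu$ satisfies (9) by (F2) and (F5), and $\mathcal A\nu=\nu$. Hence $\psi$ exists.

*Step 3: positivity.* For $T>0$, take a maximal $\varepsilon_0$-separated set for the metric $\max_{|t|\le T}\operatorname{dist}(\phi_tz,\phi_tz')$. Each of its Voronoi cells $P$ lies between Bowen balls of radii $\varepsilon_0/3$ and $\varepsilon_0$. Put
$$\nu_T=\sum_P\mu(P)\,\nu(\,\cdot\mid P).$$

These measures satisfy (9) uniformly in $T$, by (F5). For $t\le T$, we use $\nu_T(B_t(z,\varepsilon_0))\le\mu(B_t(z,3\varepsilon_0))$. For $t\ge T$, we use $d\nu_T/d\nu\le Ce^{2(h-(d-1)a)T}$ and $h\ge(d-1)a$. By Step 2, the densities $\psi_T$ of $[\mathcal A^2\nu_T]$ are bounded in $L^2$. Since $\mathcal A^2\nu_T\ll\nu$, they vanish almost everywhere on $\{\psi=0\}$.

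Suppose $z,z'$ lie in the same cell. By hyperbolicity, $z'$ is within $o(1)$ of $\phi_sz$ for some $|s|\le C\varepsilon_0\le\ell_0/2$, uniformly as $T\to\infty$. Also $\chi*\chi\ge c$ on $[-\ell_0,\ell_0]$. For continuous $u\ge0$ it follows that
$$\int(\chi*\chi)(t)\,u(\gamma_z(t))\,dt\ge c\int_{-\ell_0/2}^{\ell_0/2}u(\gamma_{z'}(t))\,dt-o(1).$$
Integrate $z$ against $\nu(\cdot\mid P)$ and $z'$ against $\mu|_P$, and sum over $P$. This gives $\int u\,\psi_T\,d\mathrm{vol}\ge c'\int u\,d\mathrm{vol}-o(1)$.

A weak $L^2$ limit point of the $\psi_T$ is therefore at least $c'$ almost everywhere. It also vanishes almost everywhere on $\{\psi=0\}$, so that set has volume zero. ∎
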